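\documentclass[11pt,letterpaper]{article}
\usepackage[letterpaper,total={6.5in,9in]}{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode,float,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\CPI}{C_{\mathrm{PI}}}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{Warm-Start Uniform Sampling from Any Convex Body\\
with $\tO(d^{5/3})$ Separation Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an algorithm that samples uniformly from a convex body $K\subset\R^d$ in arbitrary
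position with $\tO(d^{5/3})$ expected queries to a separation oracle. It uses polylogarithmically
many independent draws from an $\mathcal O(1)$-warm initial distribution, and its accuracy is
measured in R\'enyi and $\chi^2$ divergence. The bound contains no Poincar\'e or log-Sobolev
constant and is polylogarithmic in the aspect ratio of $K$. The corresponding bound of Dang and
Liang is $\tO(d^3\CPI)$. Our algorithm learns a preconditioner from far fewer than $d$ samples.
It adds Gaussian noise to the samples and projects them onto a symmetrization of $K$. The noise
survives in the directions in which $K$ is long, and a multilevel cutting-plane scheme finds these
directions while computing most of the projections only roughly.
\end{abstract}

\section{Introduction}

Drawing a uniform point from a convex body $K\subset\R^d$ is the basic step of randomized volume
computation, and it has been studied in oracle models since the work of Dyer, Frieze and Kannan
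\cite{DFK}. The cost of the standard random walks depends on the shape of $K$ as well as on $d$.
If $K$ contains a unit ball, they need about $d^2\CPI$ steps from a warm start, where $\CPI$ is
the Poincar\'e constant of the uniform law $\pi$ on $K$ \cite{KLS,KVZ}. For a body of radius $R$,
this constant can be of order $R^2$. The usual remedy is to round $K$ by estimating its
covariance, which takes at least $d$ samples.

The proximal sampler \cite{LST,CCSW} alternates between adding noise to the current point and
resampling the point given its noisy version. Kook, Vempala and Zhang \cite{KVZ} implemented it for
convex bodies with membership queries. Dang and Liang \cite{DL} gave exact implementations with the
oracles of convex optimization. From an $M$-warm start, their sampler reaches small
$\chi^2$-divergence in $\tO(d^2\CPI)$ iterations. An iteration uses $\mathcal O(M)$ proposals, and
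either one projection or $\tO(d)$ separation queries. Their R\'enyi bound has the log-Sobolev
constant in place of $\CPI$. They ask whether the dependence on the dimension can be reduced.

\medskip\noindent\textbf{Contributions.}
We lower the exponent of $d$ and remove the isoperimetric constant altogether.
\begin{itemize}
\item \textbf{A bound free of the geometry of $K$.}
Suppose $B(0,1)\subseteq K\subseteq B(0,R)$ and the initial distribution is $M$-warm.
Theorem~\ref{thm:main} reaches accuracy $\epsilon$ in $\mathcal R_q$ and $\chi^2$ with
\[
 d^{5/3}\cdot\operatorname{poly}\bigl(M,\,q,\,\log(dR/\epsilon)\bigr)
\]
expected separation queries. One projection answers a separation query, so the bound holds in both
oracle models of \cite{DL}. The output always lies in $K$.

\item \textbf{Preconditioning from few samples.}
Section~\ref{sec:proj} shows that projections of noisy copies of a few samples reveal all the long
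directions of a log-concave law. Section~\ref{sec:sep} extracts these directions with
$\tO(d^2/\Gamma)$ separation queries, for a parameter $\Gamma$. The result is a coordinate system
in which $K$ contains a unit ball and $\CPI=\tO(d\Gamma)$. A billiard walk then mixes in
$\tO(d\sqrt{d\Gamma})$ queries, and we take $\Gamma\approx d^{1/3}$.
\end{itemize}
The theorem asks more than that of \cite{DL} in three respects. It draws from the initial
distribution $\operatorname{poly}(M,q,\log(dR/\epsilon))$ times rather than once. Its dependence on
$M$ and $q$ is polynomial rather than linear. Finally, it counts only oracle queries, and allows
exact real computation between them.

\paragraph*{Comparison to prior works.}
The closest work is that of Liu, Peng, Stepin and Tang \cite{LPST}. They sample from a
constant-warm start with $\tO(d^2\sqrt\kappa)$ membership queries when $B(0,1)\subseteq K$ and
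$\Cov(\pi)\preceq\kappa I$ with $\kappa\ge1$. They also round any body with $\tO(d^3)$ membership
queries, which they show is optimal. For bodies in arbitrary position these results give
$\tO(d^3)$ queries. Vempala \cite{Vem} proved a nearly quadratic lower bound for sampling with
membership queries. Like \cite{JLLV,LPST}, we repeatedly enlarge an inscribed ellipsoid. Those
algorithms find the directions to enlarge from empirical covariances of samples, whereas we find
them from projections.

The square-root dependence on $\CPI$ for billiards is due to Eberle and L\"orler \cite{EL}, and
\cite{LPST} made it algorithmic. Proposition~\ref{prop:walk} is a separation-oracle form of that
idea. We prove it because we need this form, and do not count it as a contribution. Its reflection
rule is that of Neal \cite{Neal} and Skilling \cite{Ski}. Section~\ref{sec:sep} borrows the
center-of-gravity method \cite{Lev,New}, the log-determinant accounting of the second-order
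perceptron \cite{CCG}, and multilevel Monte Carlo \cite{Giles}, which \cite{ACJJS} applied to
projections and proximal points.

\section{Preliminaries}

\subsection{Notation, definitions, and assumptions}

We write $|\cdot|$ for the Euclidean norm, $h_Q$ for the support function of $Q$, and
$Q^\circ=\{h_Q\le1\}$. The letter $C$ denotes universal constants, and $g,v$ denote standard
Gaussian vectors. The notation $\tO$ hides factors polynomial in $M$, $q$ and $\log(dR/\epsilon)$.
We use a failure probability $\delta=(\epsilon/(dRM^q))^{C}$, with $C$ large.
\emph{Coordinates adapted to} a matrix $A\succ0$ are given by $x\mapsto A^{-1/2}x$. Matrices such
as $A$ transform like covariances, so $A=I$ in these coordinates. Normal vectors transform dually.

\textbf{Metrics.} For $f=d\mu/d\pi$, put $\chi^2(\mu\|\pi)=\E_\pi f^2-1$ and
$\mathcal R_q(\mu\|\pi)=\frac1{q-1}\log\E_\pi f^q$. The Poincar\'e constant $\CPI(\nu)$ is the
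least number with $\Var_\nu\phi\le\CPI(\nu)\E_\nu|\nabla\phi|^2$ for all locally Lipschitz $\phi$.

\textbf{Oracles.} A separation oracle for $K$ is a fixed measurable map. At $z$, it either reports
$z\in K$ or returns a unit vector $u$ with $\ip{u}{z-x}\ge0$ for all $x\in K$. If $0$ is interior
to $K$, then $w=u/\ip uz$ satisfies $w\in K^\circ$ and $\ip wz=1$. We call $w$ the \emph{cut} at $z$.

\textbf{Standing assumptions.} We take $d\ge2$, and $M\ge4$ without loss of generality.
\begin{itemize}
\item[(A1)] $K$ is closed and convex, and $B(0,1)\subseteq K\subseteq B(0,R)$.
\item[(A2)] The initial distribution $\mu_0$ is $M$-warm, meaning $\mu_0\le M\pi$, and
independent draws from it are available.
\end{itemize}

\textbf{Known results.} We use the following facts.

\begin{lemma}\label{lem:facts}
Let $X\sim\nu$ have a log-concave density on $\R^n$, $n\ge2$, with mean $m$ and covariance $\Sigma$.
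\begin{enumerate}[label=\textup{(\alph*)}]
\item \textup{\cite[Theorem 1.1]{BKL}} $\CPI(\nu)\le C\op\Sigma$.
\item \textup{\cite[Theorem 1.5]{BK}, with (a)} For any nonnegative sublinear function $\|\cdot\|$,
the numbers $\E\|X-m\|$ and $\E\|\Sigma^{1/2}g\|$ are within a factor $C\sqrt{\log n}$ of each other.
\item \textup{\cite{LV}} A halfspace whose boundary contains $m$ has measure in $[1/e,1-1/e]$.
If $\theta^\top\Sigma\theta=1$, the density of $\ip\theta X$ is at most $1$.
\item \textup{\cite{Pey}} $W_2^2(\mu,\nu)\le4\CPI(\nu)\chi^2(\mu\|\nu)$ for any probability
measure $\mu$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:chernoff}
Let $\bar Z$ be the average of $m\ge8(1+a/\beta)\log(d/\delta)$ independent copies of a random
$d\times d$ matrix $Z$ with $0\preceq Z\preceq aI$. With probability at least $1-\delta$, we have
$\E Z\preceq2\bar Z+\beta I$.
\end{lemma}
This is the matrix Chernoff bound \cite[Theorem 1.1]{Tropp} for $B^{-1/2}(Z+\beta I)B^{-1/2}$,
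where $B=\E Z+\beta I$.

\textbf{Symmetrization.} The next lemma, proved in Appendix~\ref{app:tech}, lets us work with a
symmetric body.

\begin{lemma}\label{lem:center}
From $\tO(1)$ draws and no queries, one can compute $c\in K$ such that $Q=(K-c)\cap(c-K)$ contains
$B(0,1/2)$ and, with probability at least $1-\delta$,
\[
 \pi\bigl(K\setminus(c+\Lambda Q)\bigr)\le\delta/M,\qquad\text{where }
 \Lambda=CM\log d\,\log^2(M/\delta).
\]
\end{lemma}

\subsection{The proximal sampler}

All resampling is done by the following walk, which is constructed in Appendix~\ref{app:walk}.

\begin{proposition}\label{prop:walk}
Let $\Omega\subset\R^n$ be a convex body with a separation oracle and uniform law $\nu$. Let
$s\ge1$ and $\zeta,\delta'\in(0,1/2)$. There are a $\nu$-reversible Markov kernel $\mathsf W$ and
a number $h=h(n,s,\zeta,\delta')>0$ with the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
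\item From $x\sim\nu$, one application of $\mathsf W$ makes at most
$\operatorname{polylog}(ns/\zeta\delta')\,\bigl(1+\frac sh\Pr(x+hv\notin\Omega)\bigr)$ queries in
expectation.
\item If $\Omega$ contains a ball of radius $\zeta$, has diameter at most $1/\zeta$, and
$\CPI(\nu)\le s^2$, then $\E_\nu|\mathsf Wf-\E_\nu f|\le\delta'\|f\|_\infty$ for all bounded $f$.
\end{enumerate}
\end{proposition}

If $\Omega$ contains a ball of radius $r$, the divergence theorem gives
$\vol_{n-1}(\partial\Omega)\le n\vol(\Omega)/r$. The volume that leaves $\Omega$ under a
translation is at most the outward flux through $\partial\Omega$. Hence
\begin{equation}\label{eq:exit}
 \Pr(x+hv\notin\Omega)\le hn/r\qquad(x\sim\nu).
\end{equation}

We use the proximal sampler with compactly supported noise, so that its second step is again a
uniform sampling problem. For $\sigma\ge1$ let
\[
 \Omega_y=\{(x,z)\in K\times\R^d:\ |x-y|^2+|z|^2\le\sigma^2d\}.
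\]
Let $\pi_y$ be the $x$-marginal of the uniform law on $\Omega_y$, and let $\Sigma_y=\Cov(\pi_y)$.
The density of $\pi_y$ is proportional to $\mathbf 1_K(x)(\sigma^2d-|x-y|^2)_+^{d/2}$, which is
$\sigma^{-2}$-strongly log-concave. Therefore
\begin{equation}\label{eq:postcov}
 \Sigma_y\preceq\sigma^2I .
\end{equation}

\begin{algorithm}[H]
\caption{Proximal step of length $\sigma$ from $X_0\in K$}\label{alg:prox}
\begin{algorithmic}
\State 1. Draw $(U,Z)$ uniformly from $B(0,\sigma\sqrt d)\subset\R^{2d}$, and set $Y=X_0-U$.
\State 2. Apply $\mathsf W$ on $\Omega_Y$, with $s=C\sigma$, to $(X_0,Z)$. Return the first $d$
coordinates.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:prox}
Suppose $K$ contains a ball of radius $r\le1$ and has diameter at most $4R$, and
$\log(\sigma/r)=\tO(1)$. If the law of $X_0$ is at most $M\pi$, then Algorithm~\ref{alg:prox}
makes $\tO(d\sigma/r)$ expected queries. Its output law is within total variation distance
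$\delta$ of the mixture $\E\pi_Y$.
\end{lemma}

\begin{proof}
First let $X_0\sim\pi$. Then $(X_0,Z)$ is uniform on $\Omega_Y$ given $Y$. The covariance of
this uniform law is block diagonal, and its $z$-block is a multiple of $I$ with trace at most
$\sigma^2d$. By \eqref{eq:postcov} and Lemma~\ref{lem:facts}(a), its Poincar\'e constant is at
most $C\sigma^2$. Apply \eqref{eq:exit} to $K$ and to the ball. Averaged over $Y$, the exit
probability in Proposition~\ref{prop:walk}(a) is at most $3hd/r$. Similarly, by scaling each of the
two bodies about the center of its inner ball, $(X_0,Z)$ is within $\zeta$ of $\partial\Omega_Y$
with probability at most $3\zeta d/r$. Take $\zeta=\delta r/(CMd\sigma R)$ and
$\delta'=\delta/(2M)$. Then Proposition~\ref{prop:walk}(b) applies to $\Omega_Y$ except with
probability $\delta/(2M)$.

For a warm start, the law of the whole run has density $f(X_0)\le M$ with respect to the run just
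described. The expected cost grows by a factor of at most $M$, and part (b) applied to $f$ gives
the error bound.
\end{proof}

A step much shorter than $K$ does not mix. It does, however, spread the point along all the longest
directions of $K$. The proof is in Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:spread}
Let $\Sigma=\Cov(\pi)$ and suppose $\kappa:=\op\Sigma\ge\sigma^2$. If the law of $X_0$ is at most
$M\pi$, then
\[
 \E\Sigma_Y\succeq\frac{\sigma^2}{CM^2\kappa}\,\Sigma .
\]
\end{lemma}

\section{Projection-based covariance estimation}\label{sec:proj}

This section bounds a covariance matrix in terms of projections. Let $Q$ be a symmetric convex body
and let $\Gamma,\Lambda\ge1$. For $x\in\Lambda Q$ put
\begin{equation}\label{eq:p}
 u=\frac{x}{\Gamma\Lambda},\qquad p_x(g)=\proj_Q(u+g)-u,\qquad J(x)=\E_g\bigl[p_x(g)g^\top\bigr].
\end{equation}
Thus $p_x(g)$ is the projection of $g$ onto the slightly shifted body $Q-u$.

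\begin{lemma}\label{lem:key}
Let $x\in\Lambda Q$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every $g$, we have $|p_x(g)|\le|g|$ and $|p_x(g)-p_0(g)|^2\le2|g|^2/\Gamma$.
\item $\op{J(x)}\le1$ and $J(x)J(x)^\top\preceq\E_g[p_x(g)p_x(g)^\top]$.
\item If $\nu$ is log-concave and supported in $\Lambda Q$, then
\[
 \Cov(\nu)\preceq C\op{\Cov(\nu)}\,\E_\nu\bigl[JJ^\top\bigr]+4d\Gamma\Lambda^2I .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $a=1/\Gamma$. Since $\pm u\in aQ$, we have $(1-a)Q\subseteq Q-u\subseteq(1+a)Q$. Both $Q$
and $Q-u$ contain $0$, so each of $p_0$, $p_x$, $g-p_0$ and $g-p_x$ has norm at most $|g|$. The
optimality conditions for the two projections give
\[
 \ip{g-p_0}{p_x-(1+a)p_0}\le0,\qquad \ip{g-p_x}{(1-a)p_0-p_x}\le0 .
\]
Adding them yields $|p_x-p_0|^2\le a\ip{g-p_0}{p_0}+a\ip{g-p_x}{p_0}\le2a|g|^2$.

(b) The map $F(x)=\Gamma\Lambda\,\E_g\proj_Q(x/(\Gamma\Lambda)+g)$ is smooth and $1$-Lipschitz.
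By Gaussian integration by parts, its Jacobian is $J(x)$. This proves the first claim. The
coordinates of $g$ are orthonormal in $L^2$, so Bessel's inequality gives
$|J(x)^\top\theta|^2\le\E_g\ip\theta{p_x(g)}^2$.

(c) By symmetry $\E_gp_0(g)=0$. So $F(x)-x=\Gamma\Lambda\,\E_g[p_x(g)-p_0(g)]$, and (a) gives
$|F(x)-x|^2\le2d\Gamma\Lambda^2$ on $\Lambda Q$. For every $\theta$,
\[
 \Var_\nu\ip\theta x\le2\Var_\nu\ip\theta{F}+4d\Gamma\Lambda^2|\theta|^2
 \le2\CPI(\nu)\,\E_\nu|J^\top\theta|^2+4d\Gamma\Lambda^2|\theta|^2 .
\]
Now apply Lemma~\ref{lem:facts}(a).
\end{proof}

A sample $x$ contributes only a rank-one term to an empirical covariance. In contrast,
$J(x)J(x)^\top$ can have high rank and has norm at most one, so logarithmically many samples
estimate its mean to constant accuracy.

\section{Separation oracle-based sampling}\label{sec:sep}

Estimating $\E_g[p_xp_x^\top]$ directly would take about $d$ projections at about $d$ queries each.
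We instead write $p_x$ as a sum of increments. The large increments are cheap to compute, and the
expensive ones are small, so that few copies of them are needed.

Until Algorithm~\ref{alg:main}, we replace (A1) and (A2) by the following condition, which
Lemma~\ref{lem:center} will supply.
\begin{itemize}
\item[(A3)] $Q$ is symmetric and $B(0,1/2)\subseteq Q\subseteq K\subseteq\Lambda Q$. The diameter of
$K$ is at most $2R$, both bodies have separation oracles, and the draws are $2M$-warm.
\end{itemize}
Fix a sufficiently large universal constant $C_*$. The constants $C$ below do not depend on it. Set
\begin{gather*}
 k=\lceil\tfrac13\log_2d\rceil,\qquad \Gamma=2^k,\qquad T=\lceil\log_2(4R^2)\rceil,\qquad
 \beta=(C_*M^2k^2)^{-1},\\
 b=C_*\bigl(d+\log(1/\beta)\bigr),\qquad H=C_*d\log(dT/\beta),\qquad \lambda=C_*\log H,\qquad
 \sigma^2=\Gamma\Lambda^2H/\beta^2 .
\end{gather*}
Then $\Gamma\le b$, $\E[|g|^2\mathbf 1_{|g|^2>b}]\le\beta$ and $\sigma=\tO(d^{2/3})$.

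Algorithm~\ref{alg:ladder} approximates $p_0(g)=\proj_Q(g)$ at increasing accuracy. Its matrix $G$
records the cuts that are long in the current coordinates.

\begin{algorithm}[H]
\caption{Successive approximations $z_0,\dots,z_k$ of $\proj_Q(g)$}\label{alg:ladder}
Set $z_0=0$ and $G=I$. If $|g|^2>b$, set all $z_\ell=0$ and stop. Otherwise, if $g\in Q$, set
$z_1=\dots=z_k=g$ and stop. Otherwise do the following for $\ell=1,\dots,k$.
\begin{enumerate}[nosep]
\item Put $\eta=2^{-\ell}$, $\tau^2=\eta^2\Gamma/\lambda$, $P=\R^d$ and $j=0$.
\item While $(1-1/e)^j\ge\frac12(\det G)^{-1/2}\exp\bigl(-8\lambda b/(\eta\Gamma)\bigr)$, increase
$j$ by one and query the mean $z$ of $\mathcal N(z_{\ell-1},\tau^2I)$ conditioned on $P$.
\begin{itemize}[nosep]
\item If $z\in Q$, intersect $P$ with $\{x:\ip{z-g}{x-z}\le0\}$.
\item Otherwise let $w$ be the cut at $z$, and intersect $P$ with $\{x:\ip wx\le1\}$. If
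$\Gamma w^\top G^{-1}w>1$, call $w$ \emph{heavy} and add $\Gamma ww^\top$ to $G$.
\end{itemize}
\item Among the points queried at this level that lie in $Q$, let $z_\ell$ be the closest to $g$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:ladder}
Suppose $|g|^2\le b$, and $\log\det G\le H$ throughout the run. Then every $z_\ell$ is well defined,
lies in $Q$, and satisfies $|z_\ell-p_0(g)|^2\le4\cdot2^{-\ell}b$. Level $\ell$ makes at most
$C(\lambda2^\ell b/\Gamma+\log\det G)$ queries, where $G$ is the final matrix.
\end{lemma}

\begin{proof}
The query bound follows from the stopping rule. It implies $j\le C(\lambda b+H)$, and so
$2je^{-\lambda/2}\le1/2$. Write $p=p_0(g)$. The distance bound holds for $\ell=0$. Assume it for
$\ell-1$, and put $p'=(1-\eta)p$. Then
\[
 |p'-z_{\ell-1}|^2\le16\eta b,\qquad |p'-g|^2\le\min\{b,\ |p-g|^2+\eta b\}.
\]
It suffices to find a queried $z\in Q$ with $|z-g|^2\le|p-g|^2+4\eta b$, because
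$|z-p|^2\le|z-g|^2-|p-g|^2$ on $Q$.

Suppose there is none. We claim that each halfspace used at this level contains a slab
$p'+\{x:|\ip wx|\le\eta\}$ with $\Gamma w^\top G^{-1}w\le1$, where $G$ is taken at the end of the
level. For a cut $w$, this holds because $\ip w{p'}\le1-\eta$ and because of the rule for updating
$G$. For a query $z\in Q$, the halfspace contains $B(g,|z-g|)$. It therefore contains the ball
around $p'$ of radius
\[
 |z-g|-|p'-g|\ge\sqrt{b+3\eta b}-\sqrt b\ge\eta\sqrt b\ge\eta\sqrt\Gamma ,
\]
and we may take $w$ to be its normal of length $\Gamma^{-1/2}$.

Let $p'+V$ be the intersection of these $j$ slabs. Under $\mathcal N(0,\tau^2G^{-1})$, each
$\ip wx$ has variance at most $\eta^2/\lambda$, so $V$ has measure at least
$1-2je^{-\lambda/2}\ge1/2$. Since $G\succeq I$, the density of $\mathcal N(0,\tau^2I)$ is at least
$(\det G)^{-1/2}$ times that of $\mathcal N(0,\tau^2G^{-1})$. Since $V$ is symmetric, translating
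it by a vector $a$ multiplies its $\mathcal N(0,\tau^2I)$-measure by at least
$e^{-|a|^2/(2\tau^2)}$, by Jensen's inequality. Hence
\[
 \mathcal N(z_{\ell-1},\tau^2I)(P)\ge\tfrac12(\det G)^{-1/2}e^{-8\lambda b/(\eta\Gamma)} .
\]
By Lemma~\ref{lem:facts}(c), the left side is at most $(1-1/e)^j$. This contradicts the stopping rule.
\end{proof}

We now describe one update of the preconditioner $A$. Step 1 finds coordinates in which heavy cuts
are rare. It does not look at the samples of Step 2, and this independence is what allows us to use
Lemma~\ref{lem:key}(c).

\begin{algorithm}[H]
\caption{One preconditioning phase, with input $A\succ0$}\label{alg:phase}
\begin{enumerate}[nosep]
\item Put $N_0=A/\beta$. For $t=1,\dots,\Gamma$, run Algorithm~\ref{alg:ladder} on a fresh $g$ in
coordinates adapted to $N_{t-1}$, and let $N_t$ be the matrix equal to $G^{-1}$ in those
coordinates. Choose $N$ uniformly from $N_0,\dots,N_{\Gamma-1}$.
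\item In coordinates adapted to $A$, apply Algorithm~\ref{alg:prox} to
$n_0=\lceil16\beta^{-1}\log(d/\delta)\rceil$ fresh draws. Call the outputs $x_1,\dots,x_{n_0}$.
\item In coordinates adapted to $N$, define random vectors from a fresh $g$ and a uniform index $i$:
\[
 \Delta_\ell=z_\ell-z_{\ell-1}\quad(1\le\ell\le k),\qquad \Delta_{k+1}=\hat p-z_k .
\]
Here $\hat p$ is $p_{x_i}(g)$ with the projection in \eqref{eq:p} replaced by a point of $Q$ within
$\sqrt\beta$ of it. Set $\hat p=0$ if $|g|^2>b$. Let $S_\ell$ be the average of
$m_\ell=\lceil8(1+50\cdot2^{-\ell}b/\beta)\log(d/\delta)\rceil$ independent copies of
$\Delta_\ell\Delta_\ell^\top$. For each copy, run Algorithm~\ref{alg:ladder} only to level
$\min\{\ell,k\}$.
\item Return $A'=A+S$, where $S=\frac1{k+1}\sum_{\ell=1}^{k+1}S_\ell$.
\end{enumerate}
\end{algorithm}

Let $\Sigma=\Cov(\pi)$ and $\kappa(A)=\op{A^{-1/2}\Sigma A^{-1/2}}$.

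\begin{proposition}\label{prop:phase}
Assume \textup{(A3)}, $A\succeq I/4$, and $\theta^\top A\theta\le(1+9T)h_Q(\theta)^2$ for all
$\theta$. Then Algorithm~\ref{alg:phase} has the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $0\le\theta^\top S\theta\le9h_Q(\theta)^2$ for all $\theta$.
\item It makes $\tO(d^{5/3})$ queries in expectation.
\item If $\kappa(A)\ge\sigma^2$, then $\kappa(A')\le\kappa(A)/2$ except with probability
$(n_0+k+2)\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first count heavy cuts. Consider any initial segment of the runs in Step 1, possibly followed by
one further run in the resulting coordinates. Each heavy cut adds $\Gamma ww^\top$ to the current
inverse matrix, which starts at $N_0^{-1}$, and at least doubles its determinant. Since
$w\in Q^\circ$, we have $\Gamma w^\top N_0w\le a:=\Gamma(1+9T)/\beta$. After $j$ heavy cuts, the
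determinant has thus grown by a factor between $2^j$ and $(1+ja)^d$. So both $j$ and the logarithm
of this factor are at most $Cd\log(da)\le H$. In particular Lemma~\ref{lem:ladder} applies to every
run, and
\begin{equation}\label{eq:N}
 N^{-1}=\beta A^{-1}+\Gamma\sum_{i\le j}w_iw_i^\top,\qquad j\le H,\quad w_i\in Q^\circ .
\end{equation}

(a) Each $z_\ell$ lies in $Q$ and $\hat p\in2Q$. Hence $\Delta_\ell\in3Q$ for every $\ell$.

(b) Step 1 costs $\tO(\Gamma d)$. In coordinates adapted to $A$, the body $K$ has diameter at most
$4R$ and contains a ball of radius $(1+9T)^{-1/2}$. By Lemma~\ref{lem:prox}, Step 2 costs
$\tO(d\sigma)$.

The values of $\log\det G$ in the $\Gamma$ runs of Step 1 sum to at most $H$. Given $N_{t-1}$, a
fresh run in its coordinates has the same law as the $t$-th run. Since $N$ is chosen uniformly, a
fresh run in coordinates adapted to $N$ has $\E\log\det G\le H/\Gamma$. By Lemma~\ref{lem:ladder},
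computing $z_1,\dots,z_\ell$ then costs $\tO(2^\ell d/\Gamma)$ in expectation. By \eqref{eq:N}, the
inner and outer radii of $Q$ in these coordinates have logarithms of size $\tO(1)$. So the ordinary
center-of-gravity method \cite{Lev,New} computes $\hat p$ with $\tO(d)$ queries. As
$m_\ell=\tO(2^{-\ell}d)$, every level costs $\tO(d^2/\Gamma)$. The total is
$\tO(\Gamma d+d\sigma+d^2/\Gamma)=\tO(d^{5/3})$.

(c) Condition on $N$ and use coordinates adapted to it. By Lemma~\ref{lem:prox}, at the price of
probability $n_0\delta$, we may take the $x_i$ to be independent with law $\bar\mu=\E\pi_Y$. In
these coordinates \eqref{eq:postcov} reads $\Sigma_y\preceq\sigma^2A$. Also
$w_i^\top\Sigma_yw_i\le\Lambda^2$, because $K\subseteq\Lambda Q$. Multiplying \eqref{eq:N} on both
sides by $\Sigma_y^{1/2}$ gives
\[
 \op{\Sigma_y}\le\beta\sigma^2+\Gamma H\Lambda^2\le2\beta\sigma^2 .
\]
Apply Lemma~\ref{lem:key}(c) to $\pi_y$ and average over $Y$. Since
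$d\Gamma\Lambda^2\le\beta^2\sigma^2$,
\begin{equation}\label{eq:dom}
 \E\Sigma_Y\preceq C\beta\sigma^2\bigl(\E_{\bar\mu}[JJ^\top]+\beta I\bigr).
\end{equation}
By Lemmas~\ref{lem:chernoff} and~\ref{lem:key}(b), except with probability $\delta$,
\[
 \E_{\bar\mu}[JJ^\top]\preceq\frac2{n_0}\sum_iJ(x_i)J(x_i)^\top+\beta I
 \preceq2\,\E_{i,g}\bigl[p_{x_i}(g)p_{x_i}(g)^\top\bigr]+\beta I .
\]
Now fix the $x_i$. We have $p_{x_i}(g)=\sum_{\ell=1}^{k+1}\Delta_\ell+\xi$, where
$\xi=p_{x_i}(g)-\hat p$ satisfies $\E|\xi|^2\le2\beta$. Lemmas~\ref{lem:ladder}
and~\ref{lem:key}(a) give $|\Delta_\ell|^2\le50\cdot2^{-\ell}b$ for all $\ell\le k+1$. By
Cauchy--Schwarz and Lemma~\ref{lem:chernoff}, except with probability $(k+1)\delta$,
\[
 \E_{i,g}\bigl[p_{x_i}(g)p_{x_i}(g)^\top\bigr]
 \preceq(k+2)\Bigl(\sum_\ell\E[\Delta_\ell\Delta_\ell^\top]+2\beta I\Bigr)
 \preceq Ck^2(S+\beta I).
\]
By \eqref{eq:N}, $\beta I=\beta N\preceq A$. Thus \eqref{eq:dom} becomes
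$\E\Sigma_Y\preceq Ck^2\beta\sigma^2A'$. Lemma~\ref{lem:spread}, applied in coordinates adapted to
$A$, now gives
\[
 \Sigma\preceq CM^2k^2\beta\,\kappa(A)\,A'\preceq\tfrac12\kappa(A)\,A'. \qedhere
\]
\end{proof}

We return to a general body satisfying (A1) and (A2).

\begin{algorithm}[H]
\caption{Uniform sampling from $K$}\label{alg:main}
\begin{enumerate}[nosep]
\item Compute $c$ and $Q$ by Lemma~\ref{lem:center}. Move the origin to $c$, and put
$K'=K\cap\Lambda Q$.
\item Starting from $A=I/4$, run $T$ phases of Algorithm~\ref{alg:phase} on $K'$. If a draw falls
outside $K'$, go directly to Step 3 with the current $A$.
\item In coordinates adapted to $A$, apply $\mathsf W$ on $K$ to a fresh draw from $\mu_0$, with
$s=C\sigma$, $\zeta=1/(4RT)$ and $\delta'=\delta/M$. Return the result.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
Assume \textup{(A1)} and \textup{(A2)}, and let $q\ge2$ and $\epsilon\in(0,1/2)$.
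Algorithm~\ref{alg:main} uses $\tO(1)$ draws from $\mu_0$ and makes $\tO(d^{5/3})$ expected queries
to the separation oracle for $K$. Its output lies in $K$, and its law $\mu$ satisfies
\[
 \mathcal R_q(\mu\|\pi)\le\epsilon\qquad\text{and}\qquad\chi^2(\mu\|\pi)\le\epsilon .
\]
\end{theorem}

\begin{proof}
A query to $Q$ or $K'$ is answered by at most three queries to $K$. By
Proposition~\ref{prop:phase}(a), after $t$ phases we have
$\theta^\top A\theta\le(1+9t)h_Q(\theta)^2$ on every run. Let $\pi'$ be uniform on $K'$. For any
$c$, the restriction of $\mu_0$ to $K'$ is at most $M\pi'$, which is all that the cost bound of
Lemma~\ref{lem:prox} uses. So each phase costs $\tO(d^{5/3})$. In the coordinates of Step 3, $K$
contains a ball of radius $(1+9T)^{-1/2}$. By \eqref{eq:exit} and warmness, that step costs
$\tO(d\sigma)=\tO(d^{5/3})$.

Suppose the event of Lemma~\ref{lem:center} holds. Then each draw in Step 2 lies in $K'$ with
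probability at least $1-\delta$, and conditionally on this it is $2M$-warm for $\pi'$. So (A3)
holds for $K'$. Initially $\kappa(A)\le4R^2$. This quantity never increases, and a successful phase
halves it whenever it is at least $\sigma^2$. Hence, except with probability $\tO(\delta)$, the
final matrix satisfies $\Cov(\pi')\preceq\sigma^2A$.

Since $\pi'\le2\pi$, Lemma~\ref{lem:facts}(c) shows that a linear function of variance $1$ under
$\pi$ has density at most $2$ under $\pi'$. Its variance under $\pi'$ is then at least $1/48$.
Thus $\Cov(\pi)\preceq48\sigma^2A$. By Lemma~\ref{lem:facts}(a) and
Proposition~\ref{prop:walk}(b), the total variation distance $\epsilon'$ between $\mu$ and $\pi$ is
$\tO(\delta)$. By the choice of $\delta$, this is at most $\epsilon/(2M^{q-1})$.

The last draw is independent of $A$, and $\mathsf W$ preserves $\pi$ for every $A$. So
$f=d\mu/d\pi\le M$, including the contribution of unsuccessful runs. Therefore
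$\E_\pi f^q-1\le qM^{q-1}\E_\pi(f-1)_+=qM^{q-1}\epsilon'$. This gives
$\mathcal R_q\le2M^{q-1}\epsilon'\le\epsilon$ and $\chi^2\le2M\epsilon'\le\epsilon$.
\end{proof}

\section{Concluding remarks}

Given a warm initial distribution, $\tO(d^{5/3})$ separation queries suffice for uniform sampling,
whatever the shape of the body. The exponent balances the cost $d^2/\Gamma$ of the projections
against the cost $d^{3/2}\sqrt\Gamma$ of the walk. We do not claim that it is optimal. Even with
free projections, the additive term in Lemma~\ref{lem:key}(c) would stop this argument at
$d^{3/2}$, so a nearly linear bound needs another idea. We also do not know whether the same
exponent can be reached from a single warm point or from a cold start. The result is theoretical,
and we report no experiments.

\appendix
\begin{center}\Large\bf Appendices\end{center}
Appendix~\ref{app:tech} proves Lemmas~\ref{lem:center} and~\ref{lem:spread}.
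Appendix~\ref{app:walk} proves Proposition~\ref{prop:walk}.

\section{Technical results and proofs}\label{app:tech}

\begin{proof}[Proof of Lemma~\ref{lem:center}]
Let $m$ and $m_0$ be the means of $\pi$ and $\mu_0$, and let $\Sigma=\Cov(\pi)$. For unit vectors
$w$, define the slack $s_w(x)=h_K(w)-\ip wx$. Then $Q=\{u:|\ip wu|\le s_w(c)\text{ for all }w\}$.
Let $\|u\|=\sup_w|\ip wu|/s_w(m)$, which is the larger of the gauges of $K-m$ at $u$ and at $-u$.
The gauge of $K-m$ is at most $1$ on $K-m$, so Lemma~\ref{lem:facts}(b) gives
$\E\|\Sigma^{1/2}g\|\le C\sqrt{\log d}$. A second application gives, for independent
$X_i\sim\pi$ and any signs $\varepsilon_i$,
\begin{equation}\label{eq:sum}
 \E\Bigl\|\sum_{i\le j}\varepsilon_i(X_i-m)\Bigr\|\le C\sqrt j\,\log d .
\end{equation}

Let $\bar Z$ be the average of $n$ draws from $\mu_0$. The measure $\pi$ is a mixture in which
$\mu_0$ has weight $1/M$. Among $\lceil4Mn\rceil$ samples from $\pi$, at least $n$ come from this
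component with probability at least $1/2$. Deleting terms from a randomly signed sum does not
increase its expected norm. So symmetrization and \eqref{eq:sum} give
$\E\|\bar Z-m_0\|\le C\sqrt{M/n}\log d$. For $n=\lceil CM^3\log^2d\rceil$, we get
$\|\bar Z-m_0\|\le1/(4M)$ with probability at least $1/2$.

The function $t\mapsto\pi\{s_w\ge ts_w(m)\}$ is log-concave. It equals $1$ at $t=0$ and is at least
$1/e$ at $t=1$. Hence $\mu_0\{s_w<ts_w(m)\}\le Mt$ for $t\in[0,1]$, and integration gives
$s_w(m_0)\ge s_w(m)/(2M)$. Thus with probability at least $1/2$, we have
$s_w(\bar Z)\ge s_w(m)/(4M)$ for all $w$.

Let $c$ be one half of the average of $j=\lceil\log_2(1/\delta)\rceil$ independent copies of
$\bar Z$. Slacks are affine and nonnegative on $K$, and $s_w(0)\ge1$. So $s_w(c)\ge1/2$ always,
which gives $B(0,1/2)\subseteq Q$. With probability at least $1-\delta$, also
$s_w(c)\ge s_w(m)/(8Mj)$ for all $w$. By \eqref{eq:sum} and Borell's tail inequality for norms,
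$\|x-m\|\le C\log d\,\log(M/\delta)$ outside a set of $\pi$-measure $\delta/M$. For such $x\in K$,
\[
 0\le s_w(x)\le(1+\|x-m\|)\,s_w(m)\le\Lambda s_w(c)\quad\text{for all }w,
\]
and hence $x-c\in\Lambda Q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
Fix $\theta$ with $\theta^\top\Sigma\theta=1$, and let $a$ be a median of $\ip\theta{X_0}$. By
Lemma~\ref{lem:facts}(c), one of the halfspaces $\{\ip\theta x\ge a+1/4\}$ and
$\{\ip\theta x\le a-1/4\}$ has $\pi$-measure at least $1/4$. Let $X_1$ have law $\pi$ conditioned
on that halfspace, and couple it optimally with $X_0$ for $W_2$. Then
$|\ip\theta{X_1-X_0}|\ge1/4$ with probability at least $1/2$. Both laws are $M$-warm, so
Lemma~\ref{lem:facts}(a),(d) gives $\E|X_1-X_0|^2\le CM\kappa$. Displacement interpolation
preserves upper bounds on densities \cite{McC}, and $K$ is convex. Hence $X_t=(1-t)X_0+tX_1$ is
also $M$-warm.

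Translating the noise $U$ by $u$ changes its law by at most $C|u|/\sigma$ in total variation. Take
$t=\sigma/(C\sqrt{M\kappa})\le1$. We can then couple the noisy versions $Y_0$ of $X_0$ and $Y_t$ of
$X_t$ so that $Y_0=Y_t$ with probability at least $7/8$.

Let $m_y$ be the mean of $\pi_y$, and put $\varsigma_y^2=\theta^\top\Sigma_y\theta$. When the
starting point has law $\pi$, its conditional law given $Y$ is $\pi_Y$. Chebyshev's inequality and
warmness therefore give
\[
 \Pr\bigl(|\ip\theta{X_i-m_{Y_i}}|>4\sqrt M\,\varsigma_{Y_i}\bigr)\le1/16
 \qquad\text{for }i\in\{0,t\}.
\]
So with probability at least $1/4$, we have
$t/4\le|\ip\theta{X_t-X_0}|\le8\sqrt M\,\varsigma_{Y_0}$. It follows that
$\E\varsigma_{Y_0}^2\ge t^2/(CM)\ge\sigma^2/(CM^2\kappa)$.
\end{proof}

\section{The billiard walk}\label{app:walk}

In this appendix $(x,v)\sim\nu\otimes\mathcal N(0,I_n)$, and $\|\cdot\|$ and $(\cdot,\cdot)$ are
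the norm and inner product of the corresponding $L^2$ space. We write $a\lesssim a'$ if
$a\le\operatorname{poly}(n,s,1/\zeta)\,a'$. The numbers $\tau$ and then $h$ are chosen to be
sufficiently small inverse polynomials in $ns/(\zeta\delta')$.

\subsection{Definition and cost}

Given $(x,v)$, put $z=x+hv$. If $z\notin\Omega$, let $u$ be the oracle's unit normal at $z$, and
put $v'=v-2\ip vuu$ and $x'=z+hv'$. Define
\[
 \Phi(x,v)=\begin{cases}
 (z,v)&\text{if }z\in\Omega\quad\text{(free step)},\\
 (x',v')&\text{if }z\notin\Omega,\ x'\in\Omega\quad\text{(reflection)},\\
 (x,-v)&\text{otherwise}\quad\text{(reversal)}.
 \end{cases}
\]
The map $\Phi$ followed by $v\mapsto-v$ is an involution that preserves each of the three cases. On
each case it is a composition of shears and orthogonal maps of the velocity. So $\Phi$ preserves
the law of $(x,v)$, and $U\phi=\phi\circ\Phi$ is unitary.

Let $L=\lceil4s/h\rceil$. The kernel $P_1$ draws $v$, draws $j$ uniformly from $\{0,\dots,L-1\}$,
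and moves to the position of $\Phi^j(x,v)$. The kernel $P_2$ moves to $x+\tau v$ if this point is in
$\Omega$, and otherwise stays at $x$. Both are $\nu$-reversible. Set
\[
 P=\tfrac12I+\tfrac14P_1+\tfrac14P_2,\qquad \mathsf W=P^{\lceil C\log(1/\delta')\rceil}.
\]
By convexity, bisection finds the end of a run of free steps with $\mathcal O(\log L)$ queries. By
invariance, $P_1$ takes at most $L\Pr(x+hv\notin\Omega)$ non-free steps in expectation. This proves
Proposition~\ref{prop:walk}(a).

\subsection{Steps at the boundary}

From now on assume the hypotheses of part (b), and translate so that $B(0,\zeta)\subseteq\Omega$.

\begin{lemma}\label{lem:boundary}
Let $V\in H^1(\Omega;\R^n)$ have zero normal component on $\partial\Omega$, and suppose
$\E[|V|^2+|\nabla V|^2]\lesssim1$. Put $\psi(x,v)=\ip v{V(x)}$. Then
$\E\bigl[|U\psi-\psi|\,\mathbf 1_{z\notin\Omega}\bigr]\lesssim h^{9/8}$.
\end{lemma}

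\begin{proof}
Put $\eta=h^{9/10}$. The event $2h|v|>\zeta\eta$ has probability $\lesssim h^4$. By
Cauchy--Schwarz it contributes $\lesssim h^2$, and we discard it. Write $x=\varrho\bar x$ with
$\bar x\in\partial\Omega$. Then $\varrho$ has density $n\varrho^{n-1}$ on $[0,1]$, and
$\varrho,\bar x,v$ are independent. A non-free step requires the event $E=\{\varrho\ge1-\eta\}$,
which has probability at most $n\eta$.

\emph{Nearby cuts are close.} Let $\omega(\bar x)\le2/\zeta$ be the diameter of the set
$D=\{w\in\Omega^\circ:\ip w{\bar x}\ge1-\eta\}$. This set contains the outer normal $w_0$ at
$\bar x$, scaled so that $\ip{w_0}{\bar x}=1$. It also contains the cut $w$ at $z$ and, if
$x'\notin\Omega$, the cut $w'$ at $x'$. Let $\gamma$ be the gauge of $\Omega$. For
$w_1,w_2\in D$, a unit vector $e$ and $t>0$,
\[
 t\ip{w_1-w_2}e\le\gamma(x+te)+\gamma(x-te)-2\gamma(x)+2\eta .
\]
The second difference equals $\phi(x)-\phi(x-te)$, where $\phi=\gamma(\cdot+te)-\gamma$ satisfies
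$|\phi|\le t/\zeta$. A translation by $te$ changes $\nu$ by $\lesssim t$ in total variation, so the
second difference has mean $\lesssim t^2$. Taking $t=\sqrt\eta$ and summing over an orthonormal
basis gives $\E\omega\lesssim\sqrt\eta$. Hence also $\E\omega^2\lesssim\sqrt\eta$.

\emph{Trace bounds.} Along almost every ray, $V$ is absolutely continuous and
$\ip{w_0}{V(\bar x)}=0$. The density of $\varrho$ lies in $[n/e,n]$ on $[1-1/n,1]$. Integrating
along rays over this interval gives
\[
 \E\bigl[|V(x)|^2\mathbf 1_E\bigr]\lesssim\eta,\qquad
 \E\bigl[\ip{w_0}{V(x)}^2\mathbf 1_E\bigr]\lesssim\eta^2 .
\]

\emph{Reversals.} Since $x'-x$ is orthogonal to $w$, a reversal implies
$1=\ip{w'}x+\ip{w'-w}{x'-x}\le\varrho+\eta\omega$. The event $\{1-\varrho\le\eta\omega\}$ has
probability $\lesssim\eta^{3/2}$. At a reversal $|U\psi-\psi|\le2|v||V(x)|$. By Cauchy--Schwarz,
reversals contribute $\lesssim\eta^{1/2}\eta^{3/4}=\eta^{5/4}$.

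\emph{Reflections.} At a reflection,
\[
 |U\psi-\psi|\lesssim|v|\bigl(|V(x')-V(x)|+|\ip{w_0}{V(x)}|+\omega|V(x)|\bigr).
\]
By Cauchy--Schwarz, the last two terms contribute $\lesssim\eta^{3/2}+\eta^{5/4}$. For the first
term, extend $V$ to $(1+1/n)\Omega$ by $V(y)=V(y/\gamma(y)^2)$. On the added shell this change of
variables is Lipschitz with constant $\lesssim1$ and has Jacobian determinant at least $e^{-2}$ in
absolute value. So the extension has $H^1$ norm $\lesssim1$. Integrating along the segment from $x$
to $z$ shows that $|V(z)-V(x)|^2$ has mean $\lesssim h^2$ over the reflections. The same holds for
$|V(z)-V(x')|^2$, by the measure-preserving involution $(x,v)\mapsto(x',-v')$. Thus the first term
contributes $\lesssim h\sqrt\eta$. Every contribution is $\lesssim h^{9/8}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:walk}(b)}

Let $\mathcal E_i(f)=(f,f-P_if)$. First let $f=f(x)$ have mean zero, be $1/\tau$-Lipschitz, and
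satisfy $|f|\le2$. We use the standard test function of hypocoercivity \cite{DMS,EL}. Solve
$-\Delta\phi=f$ in $\Omega$ with Neumann boundary conditions. Since $\Omega$ is convex,
$\phi\in H^2$ and $\|\nabla^2\phi\|\le\|f\|$ \cite[Sections 3.1--3.2]{Gri}. The Poincar\'e
inequality gives $\|\nabla\phi\|\le s\|f\|$. Put $\psi=\ip v{\nabla\phi}$ and split
$(U\psi-\psi)/h=a_0+a_1$, where $a_1$ is supported on the non-free steps and
\[
 a_0=\mathbf 1_{z\in\Omega}\int_0^1v^\top\nabla^2\phi(x+thv)\,v\,dt .
\]
Lemma~\ref{lem:boundary} gives $\E|a_1|\lesssim h^{1/8}$. For a symmetric matrix $B$ we have
$\E(v^\top Bv)^2=(\operatorname{tr}B)^2+2\operatorname{tr}(B^2)$. So the substitution
$x\mapsto x-thv$ gives $\|a_0\|\le\sqrt3\|f\|$. The same substitution, with \eqref{eq:exit} and
$(f,\Delta\phi)=-\|f\|^2$, gives
\[
 \bigl|(f,a_0)+\|f\|^2\bigr|\lesssim h/\tau+\sqrt h .
\]

Let $\bar f=L^{-1}\sum_{j<L}U^jf$, so that $|\bar f|\le2$. Telescoping gives
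$|(\bar f,a_0+a_1)|\le2\|f\|\|\psi\|/(Lh)\le\|f\|^2/2$. Combining these estimates,
\[
 \tfrac12\|f\|^2\le\sqrt3\,\|f\|\,\|f-\bar f\|+\alpha,\qquad\text{where }
 \alpha\lesssim h^{1/8}+h/\tau .
\]
By convexity $\|f-\bar f\|^2\le L^{-1}\sum_{j<L}\|f-U^jf\|^2=2\mathcal E_1(f)$. Therefore
\begin{equation}\label{eq:lip}
 \Var_\nu f\le24\,\mathcal E_1(f)+4\alpha .
\end{equation}

Now let $f$ be any function with $|f|\le1$, extended by zero outside $\Omega$. The function
$\tilde f(x)=\E_vf(x+\tau v)$ is $1/\tau$-Lipschitz. By Jensen's inequality and \eqref{eq:exit},
$\|f-\tilde f\|^2\le2\mathcal E_2(f)+\tau n/\zeta$. Also
$\mathcal E_1(\tilde f)\le2\mathcal E_1(f)+4\|f-\tilde f\|^2$. Applying \eqref{eq:lip} to
$\tilde f-\E_\nu\tilde f$, we obtain
\[
 \Var_\nu f\le C\,(f,f-Pf)+C(\alpha+\tau n/\zeta)\le C\,(f,f-Pf)+\delta'^2/2 .
\]
Since $0\preceq P\preceq I$, we have $\Var_\nu Pf\le\Var_\nu f-(f,f-Pf)$. Hence
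\[
 \Var_\nu Pf-\delta'^2/2\le(1-1/C)\bigl(\Var_\nu f-\delta'^2/2\bigr).
\]
The kernel $P$ preserves the bound $|f|\le1$, so iterating gives
$\Var_\nu\mathsf Wf\le\delta'^2$. This proves part (b). \qed

\end{document}
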